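# On the Distance Hidden by Quality-Diversity Evaluation in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A text generation model that is as good as real text on every quality metric and every diversity metric must be the real distribution. Scores, however, are only ever matched up to a tolerance $\delta$. We ask how far from the real distribution a model can be when it matches all of them within $\delta$. We determine this distance for every real distribution, up to a factor of 10: it is the cost of approximating the rank-frequency curve by a staircase, at a price of $2\delta$ per step. One metric pair certifies this bound, while every divergence-compatible pair can be worse by an arbitrarily large factor. We also find the exact asymptotic worst case, and prove that Zipf's law attains it. Finally, detecting a constant distance on $N$ texts takes $\Theta(N^{2/3})$ samples from separate quality and diversity statistics, against $\Theta(\sqrt N)$ for unrestricted tests.

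## 1. Introduction

Text generation models are commonly reported with two scores. Quality measures whether the generated texts are plausible, and diversity measures whether they differ from each other (Zhu et al., 2018; Caccia et al., 2018). A model whose scores are close to those of real text is taken to be close to the real distribution.

Li et al. (2020) gave this practice a theoretical basis. They proposed a general form for both kinds of metrics, and a pairing rule under which a linear combination of the two is a divergence. For such a pair, an exact tie with real text forces an exact fit. No experiment establishes an exact tie, though, and a small divergence need not mean that two distributions are hard to tell apart. This leaves a basic question: **if a model nearly ties with real text on all quality and diversity metrics at once, how wrong can it be?**

We call the largest possible total variation distance the *Hidden Distance*. Since it allows all metrics together, it measures the limits of quality-diversity evaluation itself. We obtain four results.

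1. For every real distribution, the Hidden Distance is within a factor of 10 of an explicit staircase approximation cost. A single metric pair attains this bound (Theorem 1).
2. This pair does not follow the pairing rule, and the pairs that do can all lose an arbitrarily large factor (Theorem 2).
3. With $N$ texts and tolerance $\lambda/\ln N$, the worst-case Hidden Distance converges to an explicit function of $\lambda$. Zipf's law is a worst case, and a smoothed likelihood/entropy pair is minimax optimal, including the constant (Theorem 3).
4. Separating quality from diversity raises the sample size needed to detect distance $\epsilon$ from $\Theta(\sqrt N/\epsilon^2)$ to $\Theta(N^{2/3}/\epsilon^{4/3})$, whenever $\epsilon\ge N^{-\beta}$ for a fixed $\beta<1/4$ (Theorem 4).

All proofs are in the Appendix.

## 2. Related Work

Most criticism of quality-diversity evaluation concerns particular metrics. Li et al. (2020) show that real text can be dominated under BLEU/Self-BLEU, and propose Coverage Rate and Negative Repetition Rate (CR/NRR) instead. Franca and Tong (2026) build incoherent samplers with good generative perplexity and unigram entropy. Our lower bounds hold for all metrics of the general form simultaneously. Other work studies which divergences have unbiased estimates (Frongillo et al., 2022) and which metrics can be evaluated from samples (Aiyer et al., 2026), without separating quality from diversity.

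The closest mathematical work is by Canonne and Wimmer (2021). They test models that are promised to be permutations of the real distribution, which in our terms means an exact tie on every diversity metric. They show that distance $\epsilon$ then forces a gap of order $\epsilon^2/\log(N/\epsilon)$ in a threshold statistic. They also construct a cascade of probability mass with constant distance and gap $O(1/\log N)$. The logarithmic scale in Theorem 3 is thus already present in their work. The near-invariance of Zipf's law behind our construction is the one used for embezzling states by van Dam and Hayden (2003). We remove the permutation promise, characterize every real distribution, and obtain the exact limiting curve.

Unrestricted testing against a known distribution takes $\Theta(\sqrt N/\epsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2017). The exponent $2/3$ is known for comparing two unknown distributions (Batu et al., 2000; Chan et al., 2014) and for testing uniformity on an unknown support (Batu and Canonne, 2017). From that literature we borrow the idea of masking light elements with heavy ones. In our problem the real distribution is fully known, and the loss comes only from how the sample is summarized.

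We use three further classical tools: threshold decompositions of scoring rules (Schervish, 1989), integrality of facility location on a line (Kolen, 1983), and the sharp form of Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003).

## 3. Definition of Hidden Distance

### 3.1 A Normalized Form of Quality and Diversity

Let $P$ be the real distribution and $Q$ the model distribution on $N\ge2$ texts, and write $\mathrm{TV}(P,Q)=\frac12\sum_i|P_i-Q_i|$. Following Li et al. (2020), quality and diversity have the form

$$U_f(Q)=\sum_{i=1}^N Q_i\,f(P_i),\qquad V_g(Q)=\sum_{i=1}^N g(Q_i),$$

where $f$ is nondecreasing and $g$ is concave on $[0,1]$. We do not require smoothness or strictness. We call a pair *compatible* if $f$ is continuous and the pair follows their rule

$$g(x)=w\int_0^x f(s)\,ds+bx,\qquad w\le0. \tag{1}$$

A tolerance has meaning only after a scale is fixed. We call $f$ *normalized* if $f(1)-f(0)\le1$. We call $g$ *normalized* if the slopes of all its chords lie in one interval of length 1. Moving probability mass $\eta$ then changes either score by at most $\eta$. Every bounded $f$ and every Lipschitz $g$ can be rescaled to this form. Log-Likelihood (LL) and Shannon Entropy (SE) can be rescaled after smoothing.

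### 3.2 Matching the Real Distribution

The *deficits* of a model are $u_f=U_f(P)-U_f(Q)$ and $v_g=V_g(P)-V_g(Q)$.

**Definition 1.** A model $Q$ is a *$\delta$-match* of $P$ if $u_f\le\delta$ and $v_g\le\delta$ for all normalized $f$ and $g$. The *Hidden Distance* is

$$\mathrm{HD}(P,\delta)=\max\{\mathrm{TV}(P,Q): Q\text{ is a }\delta\text{-match of }P\}.$$

We write $\mathrm{HD}_{f,g}(P,\delta)$ for the same maximum when only one normalized pair $(f,g)$ is checked.

Clearly $\mathrm{HD}\le\mathrm{HD}_{f,g}$. The definition looks one-sided, but Lemma 1 shows that a $\delta$-match satisfies $|u_f|\le\delta$ and $|v_g|\le\delta$ for all normalized metrics.

## 4. Analysis of Hidden Distance

### 4.1 The Staircase Formula

Choose a finite set $T\subset(0,1]$ of heights, and round each $P_i$ to the nearest point of $T\cup\{0\}$. This turns the rank-frequency curve of $P$ into a staircase. Charging $2\delta$ for each height gives the cost

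$$\Phi(P,\delta)=\min_T\Big\{\sum_{i=1}^N \operatorname{dist}(P_i,\,T\cup\{0\})+2\delta|T|\Big\}.$$

**Theorem 1.** *For every $P$ and every $0<\delta\le\frac12$, there is a normalized pair $(f,g)$ such that*

$$\tfrac1{10}\Phi(P,\delta)\le \mathrm{HD}(P,\delta)\le \mathrm{HD}_{f,g}(P,\delta)\le\Phi(P,\delta).$$

Two well-chosen numbers therefore certify the fit as well as all metrics together, up to a constant. If the optimal heights are $t_1<\dots<t_k$ with $k\ge1$, and $t_0=0$, the pair is

$$f(x)=\frac1k\sum_{j=1}^k\mathbf 1\Big[x>\frac{t_{j-1}+t_j}2\Big],\qquad g(x)=-\frac1k\sum_{j=1}^k(x-t_j)_+. \tag{2}$$

The size of the text space does not by itself hide anything. A uniform $P$ has $\mathrm{HD}\le2\delta$ for every $N$. A large Hidden Distance at small tolerance requires probabilities spread over many orders of magnitude.

**Corollary 1.** *If $\sigma$ is the standard deviation of $\log_2P(x)$ for $x\sim P$, then $\mathrm{HD}(P,\delta)\le9\sqrt{\delta(1+\sigma)}$.*

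For $L$ independent tokens from a fixed distribution, $\sigma=O(\sqrt L)$, so a tolerance of order $\epsilon^2/\sqrt L$ certifies distance at most $\epsilon$. For a power law $P_i\propto i^{-s}$ with fixed $s>0$ and $s\ne1$, $\sigma$ is bounded in $N$, so order $\epsilon^2$ suffices. Section 4.3 treats the exponent $s=1$.

### 4.2 Relationship with Compatibility

In (2), the jumps of $f$ alternate with the corners of $g$, whereas rule (1) would put them at the same points. Some departure from the rule is necessary.

**Theorem 2.** *For every integer $M\ge2$, there are $P$ and $\delta$ such that $\Phi(P,\delta)\le9\delta$, while every normalized compatible pair has $\mathrm{HD}_{f,g}(P,\delta)\ge(M-1)\delta$.*

The compatible pair may be chosen with full knowledge of $P$ and $\delta$. Keeping real text on the Pareto-frontier and certifying closeness to real text are thus different goals.

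### 4.3 The Worst Case

In the worst case over $P$, the two goals agree. Let $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, and define

$$\tau(x)=\max\{q-p:\ 0\le p\le q\le1,\ \mathrm{kl}(q\|p)\le x\}.$$

This is the largest total variation distance allowed by a KL divergence of $x$. It satisfies $1-e^{-x}\le\tau(x)\le\sqrt{x/2}$, and $\tau(x)\sim\sqrt{x/2}$ as $x\to0$.

Let $Z_N$ be Zipf's law, with probabilities $1/(iH_N)$, where $H_N=\sum_{i\le N}1/i$. For $a>0$, the *smoothed LL-SE pair* is the normalized compatible pair

$$f_a(x)=\frac{\ln(1+x/a)}{\ln(1+1/a)},\qquad g_a(x)=-\int_0^xf_a(s)\,ds.$$

**Theorem 3.**

*(1) With $a=1/N$, we have $\mathrm{HD}_{f_a,g_a}(P,\delta)\le\sqrt{2\delta\ln(N+1)}$ for all $P$ and $\delta$.*

*(2) Fix $\lambda>0$, and let $\delta=\lambda/\ln N$ and $a=1/(N\ln N)$. Then*

$$\lim_{N\to\infty}\mathrm{HD}(Z_N,\delta)=\lim_{N\to\infty}\sup_P\mathrm{HD}(P,\delta)=\lim_{N\to\infty}\sup_P\mathrm{HD}_{f_a,g_a}(P,\delta)=\tau(2\lambda).$$

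The classical law of word frequencies is therefore asymptotically the hardest distribution for this kind of evaluation. For every fixed $\delta>0$, we get $\mathrm{HD}(Z_N,\delta)\to1$. A model can match every normalized metric while having almost no overlap with real text.

A simple example shows the mechanism. Give the text of rank $2i$ the probability of rank $i$, and assign the unused probabilities to the odd ranks. This permutes $Z_N$, so every diversity score is unchanged. Each set of top-ranked texts loses mass at most $1/H_N$, so the model is a $(1/H_N)$-match by Lemma 1. Yet its distance from $Z_N$ is at least $\frac12-o(1)$.

CR/NRR, which uses $f(x)=x$ and $g(x)\propto-x^2$, is far from optimal here. For every even rank above $\sqrt N$, move its mass to the preceding rank. CR increases and NRR falls by $O(N^{-1/2})$, while the distance tends to $\frac14$. To exclude this model, CR/NRR needs a polynomially small tolerance. Smoothed LL-SE needs only order $1/\ln N$.

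## 5. Evaluation from Samples

### 5.1 Split Tests

We now drop normalization and count samples. From $n$ independent texts $x_1,\dots,x_n\sim Q$, form two records:

- The *quality record* is the multiset $\{P(x_1),\dots,P(x_n)\}$.
- The *diversity record* is the multiset of the repetition counts of the distinct texts.

The first determines the empirical value of every $U_f$, and the second that of every $V_g$. Both come from the same sample, but the link between a text's count and its real probability is not recorded.

**Definition 2.** A *split test* knows $P$, sees only the two records, and may be randomized. It must accept with probability at least $\frac23$ if $Q=P$, and reject with probability at least $\frac23$ if $\mathrm{TV}(P,Q)\ge\epsilon$. Let $n^*(N,\epsilon)$ be the least $n$ for which every $P$ on $N$ texts has a split test.

**Theorem 4.** *Fix $0<\beta<\frac14$. There is $c>0$ such that, for all sufficiently large $N$ and all $N^{-\beta}\le\epsilon\le\frac14$,*

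$$c\,\frac{N^{2/3}}{\epsilon^{4/3}}\le n^*(N,\epsilon)\le17\,\frac{N^{2/3}}{\epsilon^{4/3}}.$$

Compared with unrestricted testing, the separation costs a factor of order $(N\epsilon^4)^{1/6}$. This holds however many metrics are used and however they are combined.

### 5.2 The Proposed Metric Pair

Li et al. (2020) compute that, for one-token texts, expected BLEU with $m$ references is the quality metric given by $b_m(x)=1-(1-x)^m$. Its partner under rule (1) is, up to a constant, the expected fraction of distinct texts among $m+1$ draws. This is the Distinct metric of Li et al. (2016).

The upper bound in Theorem 4 is attained by a mixture of these pairs. With $r=n-1$, take

$$f=\frac12b_r+\frac1{2H_r}\sum_{m=1}^r\frac{b_m}m,\qquad g(x)=-\int_0^xf(s)\,ds. \tag{3}$$

The first term detects errors on rare texts. The second is a truncated logarithmic series, as in the entropy estimator of Zhang (2012), and detects errors on frequent texts. The functions $f$ and $g$ depend only on $n$.

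## 6. Discussion

Our results concern metrics of the general form, in which diversity is computed from the model alone. They do not restrict methods whose two scores both compare the model with the reference, such as those of Pillutla et al. (2021) and Wang et al. (2026).

The upper bounds on Hidden Distance apply unchanged to $n$-gram distributions. The lower bounds apply whenever the constructed distributions are realizable as $n$-gram distributions, which is automatic for unigrams. We make no empirical claim about particular corpora.

Theorem 4 is a worst-case statement. Its lower bound uses texts of equal real probability, since exact and distinct probabilities would let the quality record identify each text. We leave open the sample complexity for $\epsilon$ near or below $N^{-1/4}$, and the best constant in Theorem 1.

## 7. Conclusion

We have determined what a near tie on quality and diversity proves about distribution fitting. For each real distribution, the answer is a staircase approximation cost, and Zipf's law is asymptotically the worst case. Compatible pairs can be far from optimal for a given distribution, although they achieve the optimal worst-case tolerance and sample size. Reporting quality and diversity separately has a polynomial cost in samples that no choice of metrics removes.

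# Appendix

## A. Preliminaries

If $f$ is nondecreasing and $g(x)=-\int_0^xf$, direct substitution gives

$$u_f+v_g=\sum_i\int_{P_i}^{Q_i}\big(f(s)-f(P_i)\big)\,ds. \tag{4}$$

Every term is nonnegative. Up to scale, this is the divergence of Li et al. (2020).

Data processing, applied to the set $\{i:Q_i>P_i\}$, gives $\mathrm{TV}(P,Q)\le\tau(\mathrm{KL}(Q\|P))$. Since $\mathrm{kl}$ is jointly convex, $\tau$ is concave and hence continuous on $(0,\infty)$. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, where $1+\chi^2$ is the second moment of the likelihood ratio.

Finally, we use the inequality of McDiarmid (1989). If $Y$ is a function of $n$ independent variables, and changing one variable changes $Y$ by at most $\kappa$, then $\Pr[|Y-\mathbb EY|\ge s]\le2\exp(-2s^2/(n\kappa^2))$.

## B. Lemmas

### B.1 Lemma 1

For $t\in[0,1]$, define

$$u(t)=\sum_{P_i>t}(P_i-Q_i),\qquad v(t)=\sum_i\big[(Q_i-t)_+-(P_i-t)_+\big],$$

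$$D(t)=\sum_{P_i\le t<Q_i}(Q_i-t)+\sum_{Q_i<t<P_i}(t-Q_i).$$

**Lemma 1.** *We have $u(t)+v(t)=D(t)\ge0$. The model $Q$ is a $\delta$-match if and only if $u(t)\le\delta$ and $v(t)\le\delta$ for all $t$. In that case $|u_f|,|v_g|\le\delta$ for all normalized $f$ and $g$.*

*Proof.* Text $i$ contributes $(Q_i-t)_+$ to $u(t)+v(t)$ if $P_i\le t$, and $(t-Q_i)_+$ otherwise. This gives the identity.

The numbers $u(t)$ and $v(t)$ are the deficits for the normalized functions $\mathbf 1[x>t]$ and $-(x-t)_+$, so the condition is necessary.

Conversely, on the finitely many values of $P$, a normalized $f$ equals a constant plus a finite sum $\sum_tc_t\mathbf 1[x>t]$, where $c_t\ge0$ and $\sum_tc_t\le1$. Hence $u_f=\sum_tc_tu(t)$. Similarly, the linear interpolation of a normalized $g$ at $0$, $1$ and the values of $P$ and $Q$ is an affine function minus $\sum_tc'_t(x-t)_+$, where $c'_t\ge0$ and $\sum_tc'_t\le1$. Hence $v_g=\sum_tc'_tv(t)$. This proves sufficiency.

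For a $\delta$-match, $u(t)\ge-v(t)\ge-\delta$, and likewise $v(t)\ge-\delta$. The two decompositions then give the last claim. ∎

### B.2 Lemma 2

For $A>0$, let $F(A)=\min_T\{\sum_i\operatorname{dist}(P_i,T\cup\{0\})+A|T|\}$, so that $\Phi(P,\delta)=F(2\delta)$. The next lemma is duality for facility location on a line (Kolen, 1983). We include a proof for completeness.

**Lemma 2.** *There are numbers $0\le\alpha_i\le P_i$ with $\sum_i\alpha_i\ge F(A)$ and*

$$\sum_i\big(\alpha_i-|P_i-t|\big)_+\le A\qquad\text{for all }t\in[0,1]. \tag{5}$$

*Proof.* Let $X$ be the set of positive values of $P$. When $0\le\alpha_i\le P_i$, the left side of (5) vanishes at $0$, is convex between consecutive points of $X\cup\{0\}$, and is nonincreasing beyond $\max X$. It therefore suffices to impose (5) on $X$.

Maximize $\sum_i\alpha_i$ over nonnegative $\alpha_i,\xi_{it}$ subject to $\alpha_i\le P_i$, $\alpha_i-\xi_{it}\le|P_i-t|$ and $\sum_i\xi_{it}\le A$ for $t\in X$. The dual linear program minimizes

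$$A\sum_ty_t+\sum_i\Big(P_iz_i+\sum_t|P_i-t|\,x_{it}\Big)$$

over nonnegative variables with $x_{it}\le y_t$ and $z_i+\sum_tx_{it}\ge1$. Take an optimal dual solution. By decreasing $x$ and $z$, we may assume equality in the last constraints.

Lay half-open segments of lengths $y_t$ end to end, in increasing order of $t$. Draw $\theta$ uniformly from $[0,1)$, and put $t$ in $T$ if its segment meets $\theta+\mathbb Z$. Then $\mathbb E|T|\le\sum_ty_t$. For $0\le s<P_i$, the segments with $|t-P_i|\le s$ are consecutive, so

$$\Pr\big[\operatorname{dist}(P_i,T\cup\{0\})>s\big]=\Big(1-\sum_{|t-P_i|\le s}y_t\Big)_+\le z_i+\sum_{|t-P_i|>s}x_{it}.$$

Integrating over $s\in[0,P_i)$ shows that the expected cost of $T$ is at most the dual optimum. The common optimal value is thus at least $F(A)$. ∎

## C. Proof of Theorem 1

### C.1 Upper Bound

Take an optimal $T$. If it is empty, then $\Phi=1$ and any pair works. Otherwise use the pair (2). Put $c(i)=kf(P_i)$, so that $t_{c(i)}$ is a nearest point to $P_i$ in $T\cup\{0\}$. For $c=0,\dots,k$, define

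$$\psi_c(x)=\sum_{j=0}^k(x-t_j)_+-\sum_{j<c}(x-t_j)=\sum_{j<c}(t_j-x)_++\sum_{j\ge c}(x-t_j)_+.$$

The first expression, together with $v(0)=0$, gives

$$\sum_i\big[\psi_{c(i)}(Q_i)-\psi_{c(i)}(P_i)\big]=k(u_f+v_g).$$

The second gives $\psi_{c(i)}(Q_i)\ge(Q_i-t_{c(i)})_+$ and $\psi_{c(i)}(P_i)=(P_i-t_{c(i)})_+$. Therefore

$$\begin{aligned}\mathrm{TV}(P,Q)=\sum_i(Q_i-P_i)_+&\le\sum_i(Q_i-t_{c(i)})_++\sum_i(t_{c(i)}-P_i)_+\\&\le\sum_i|P_i-t_{c(i)}|+k(u_f+v_g).\end{aligned}$$

If both deficits are at most $\delta$, the right side is at most $\Phi(P,\delta)$.

### C.2 Lower Bound

Order the texts so that $P_1\ge\dots\ge P_N$, and apply Lemma 2 with $A=\delta/2$. Taking $t=P_i$ in (5) shows that $\alpha_i\le A$.

Choose $e_i=\pm\alpha_i$ successively, with sign opposite to the running sum (either sign if that sum is zero). All partial sums then lie in $[-A,A]$. After flipping all signs if necessary, the total is nonnegative.

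Now shrink the positive entries toward zero, starting from the last, until the total is zero. Partial sums before the first modified index are unchanged. From that index on, they start at a value at most $A$, never increase, and end at zero. So they all remain in $[-A,A]$, and $\sum_i|e_i|\ge F(A)-A$.

Since $|e_i|\le P_i$ and $\sum_ie_i=0$, the vector $Q=P-e$ is a distribution. Each $u(t)$ is a partial sum, so $|u(t)|\le A$. Also

$$D(t)\le\sum_i(|e_i|-|P_i-t|)_+\le A,$$

so $v(t)=D(t)-u(t)\le\delta$. By Lemma 1, $Q$ is a $\delta$-match. Hence

$$2\,\mathrm{HD}(P,\delta)\ge F(\delta/2)-\delta/2.$$

Moving mass $\delta$ onto text $N$ is possible because $P_N\le\frac12$, and it produces a $\delta$-match. So $\mathrm{HD}(P,\delta)\ge\delta$. The two bounds give $F(\delta/2)\le\frac52\mathrm{HD}(P,\delta)$, and finally

$$\Phi(P,\delta)=F(2\delta)\le4F(\delta/2)\le10\,\mathrm{HD}(P,\delta).\qquad∎$$

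### C.3 Corollary 1

The claim is trivial for $\delta>\frac12$. Otherwise, for $j\ge0$, let $m_j$ be the total probability of the texts with $P_i\in(2^{-j-1},2^{-j}]$, and put $k_j=\lfloor\sqrt{m_j/\delta}\rfloor$.

If $k_j=0$, round these texts to zero, with error $m_j\le\sqrt{\delta m_j}$. If $k_j\ge1$, cut the interval into $k_j$ equal cells and put their midpoints in $T$. The error is then at most $m_j/(2k_j)\le\sqrt{\delta m_j}$. Adding the price $2\delta k_j$ gives $\Phi\le3\sqrt\delta\sum_j\sqrt{m_j}$.

Let $\mu$ be the mean of $j$ under the weights $m_j$. Its standard deviation is at most $s=1+\sigma$. By Cauchy-Schwarz,

$$\Big(\sum_j\sqrt{m_j}\Big)^2\le\sum_jm_j\Big(1+\frac{(j-\mu)^2}{s^2}\Big)\cdot\sum_j\frac1{1+(j-\mu)^2/s^2}\le2(1+\pi s)\le9s.\qquad∎$$

## D. Proof of Theorem 2

Form a bottom, a middle and a top group of texts, with parameters $(z,s)=(2h,+1)$, $(5h,-1)$ and $(8h,+1)$ respectively. Each group has $M$ clusters. Cluster $j\in\{1,\dots,M\}$ consists of $M^j$ texts, each of probability $z+shM^{-j}$. Choose $h$ so that the total mass is 1, and put $\delta=Mh\le\frac12$.

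With $T=\{2h,5h,8h\}$, each cluster has rounding error $h$. Hence $\Phi(P,\delta)\le3Mh+6\delta=9\delta$.

A *full move* of a group changes each probability $z+shM^{-j}$ to $z+shM^{-j+1}$. This changes the mass of each cluster by $s(M-1)h$. For $\theta\in[0,1]$, define $Q^\theta$ by making the full move in the middle group, a fraction $\theta$ of it in the top group, and a fraction $1-\theta$ in the bottom group. Then $Q^\theta$ is a distribution and $\mathrm{TV}(P,Q^\theta)=(M-1)\delta$. For each $t$, at most one cluster contributes to $D(t)$, so $D(t)\le(M-1)h\le\delta$.

Fix a normalized compatible pair $(f,g)$. At $\theta=0$, mass moves to less probable texts, so $u_f\ge0$. At $\theta=1$, it moves to more probable texts, so $u_f\le0$. Choose $\theta$ with $u_f=0$. By (1), (4) and Fubini's theorem,

$$v_g=|w|\int_0^1D(t)\,df(t)\le\delta\,|w|\big(f(1)-f(0)\big)\le\delta,$$

where the last step is the normalization of $g$. Thus $\mathrm{HD}_{f,g}(P,\delta)\ge(M-1)\delta$. ∎

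## E. Proof of Theorem 3

### E.1 Upper Bounds

Let $\ell=\ln(1+1/a)$, $\tilde P_i=(P_i+a)/(1+Na)$ and $\tilde Q_i=(Q_i+a)/(1+Na)$. Equation (4) gives

$$u_{f_a}+v_{g_a}=\frac1\ell\sum_i(Q_i+a)\ln\frac{Q_i+a}{P_i+a}=\frac{1+Na}{\ell}\,\mathrm{KL}(\tilde Q\|\tilde P).$$

Since $\mathrm{TV}(P,Q)=(1+Na)\mathrm{TV}(\tilde P,\tilde Q)$, we obtain

$$\mathrm{HD}_{f_a,g_a}(P,\delta)\le(1+Na)\,\tau\Big(\frac{2\delta\ell}{1+Na}\Big).$$

For $a=1/N$, the bound $\tau(x)\le\sqrt{x/2}$ gives part (1). For the parameters of part (2), the right side tends to $\tau(2\lambda)$. It remains to prove that $\liminf\mathrm{HD}(Z_N,\delta)\ge\tau(2\lambda)$.

### E.2 Lower Bound

Fix $0<p<q<1$ with $p$ rational and $\kappa=\mathrm{kl}(q\|p)<2\lambda$. Such pairs bring $q-p$ arbitrarily close to $\tau(2\lambda)$: mix an optimal pair slightly with $(\frac12,\frac12)$, and then perturb $p$.

Put $\rho_+=q/p$ and $\rho_-=(1-q)/(1-p)$. Fix a periodic sequence $(\rho_i)$ that equals $\rho_+$ on a fraction $p$ of each period and $\rho_-$ on the rest. Its mean is 1.

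Write $H=H_N$, $P_i=1/(iH)$ and $R=\lceil\ln N\rceil$. For large $N$, define

$$\frac{Q_i}{P_i}=\begin{cases}1-\eta,& i\le R\quad\text{(head)},\\ \rho_i,& R^2<i\le N/R^2\quad\text{(middle)},\\ 1+\eta',& i>N/R\quad\text{(tail)},\\ 1,&\text{otherwise.}\end{cases}$$

Here $\eta=\kappa/(2H_R)\to0$, and $\eta'$ is chosen to make the total mass 1. All error terms below are uniform in the rank and the threshold.

**Quality.** The head loses mass $\kappa/(2H)$. The partial sums of $\rho_i-1$ are bounded, so summation by parts gives $\sum_{R^2<i\le r}(\rho_i-1)/i=O(R^{-2})$. The tail therefore gains $(\kappa/2+o(1))/H$. Since $\sum_{N/R<i\le N}1/i\to\infty$, we have $0<\eta'\to0$.

It follows that the sums $S_r=H\sum_{i\le r}(P_i-Q_i)$ satisfy $0\le S_r\le\kappa/2+o(1)$ for all $r$, and $S_r=\kappa/2+o(1)$ for $R\le r\le N/R$.

Both deficits vanish at $t=0$. For $t>0$, write $t=1/(Hx)$, so that $P_i>t$ exactly when $i<x$. Then

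$$0\le Hu(t)\le\kappa/2+o(1)\ \text{ for all }t,\qquad Hu(t)=\kappa/2+o(1)\ \text{ if }R<x\le N/R. \tag{6}$$

**Diversity.** A head index contributes to $HD(t)$ only if $(1-\eta)x<i<x$. There are at most $\eta x+1$ such indices, and each contributes at most $\eta/i$. Their total is at most $\eta+\eta^2/(1-\eta)=o(1)$. Likewise, the tail contributes at most $\eta'+\eta'^2=o(1)$. If no middle index contributes, then (6) gives $Hv(t)\le HD(t)=o(1)$.

A middle index contributes only if $\rho_-x<i<\rho_+x$. In that case $R^2/\rho_+<x<N/(R^2\rho_-)$, so the second part of (6) applies for large $N$. The middle contribution to $HD(t)$ is at most

$$\sum_{\substack{x\le i<\rho_+x\\ \rho_i=\rho_+}}\Big(\frac{\rho_+}i-\frac1x\Big)+\sum_{\substack{\rho_-x<i<x\\ \rho_i=\rho_-}}\Big(\frac1x-\frac{\rho_-}i\Big).$$

On each residue class of the period, these are Riemann sums with mesh $O(1/x)$. Up to an error $O(1/x)=O(R^{-2})$, their total is

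$$p\int_1^{\rho_+}\Big(\frac{\rho_+}y-1\Big)dy+(1-p)\int_{\rho_-}^1\Big(1-\frac{\rho_-}y\Big)dy=q\ln\rho_++(1-q)\ln\rho_-=\kappa.$$

Hence $Hv(t)=HD(t)-Hu(t)\le\kappa/2+o(1)$.

**Distance.** Since $H\delta\to\lambda>\kappa/2$, Lemma 1 shows that $Q$ is a $\delta$-match for large $N$. The middle indices alone give

$$\mathrm{TV}(P,Q)\ge p(\rho_+-1)\,\frac{\ln N-4\ln R+O(1)}{H}\longrightarrow q-p.$$

Letting $q-p$ approach $\tau(2\lambda)$ completes the proof. ∎

## F. Proof of Theorem 4

Put $\zeta=(1-4\beta)/3>0$.

### F.1 Upper Bound

Let $r=\lceil16N^{2/3}\epsilon^{-4/3}\rceil$ and $n=r+1$, and use the pair (3). The function $f$ is concave, and

$$f'(x)=\frac r2(1-x)^{r-1}+\frac{1-(1-x)^r}{2H_r\,x}.$$

For $x\le1/r$, the first term is at least $r/(2e)\ge r/6$. For $x>1/r$, the second is at least $1/(4H_rx)$. Hence $\sum_i1/f'(P_i)\le6N/r+4H_r$.

By concavity, each term of (4) with $Q_i<P_i$ is at least $\frac12f'(P_i)(P_i-Q_i)^2$. Cauchy-Schwarz now gives

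$$\mathrm{TV}(P,Q)^2=\Big(\sum_i(P_i-Q_i)_+\Big)^2\le(u_f+v_g)\,(12N/r+8H_r).$$

Thus $\mathrm{TV}(P,Q)\ge\epsilon$ implies $u_f+v_g\ge\Delta$, where $\Delta=\epsilon^2/(12N/r+8H_r)$.

Write $f=\sum_{m=1}^rw_mb_m$, where $w_m\ge0$ and $\sum_mw_m=1$. Let $\mathrm{Dist}_{m+1}$ be the fraction of distinct texts in a subsample of size $m+1$, averaged over all such subsamples. Its expectation is $\sum_i[1-(1-Q_i)^{m+1}]/(m+1)$. Therefore

$$\hat U=\frac1n\sum_{j=1}^nf(P(x_j)),\qquad \hat V=-1+\sum_{m=1}^rw_m\mathrm{Dist}_{m+1}$$

are unbiased for $U_f(Q)$ and $V_g(Q)$. They are functions of the quality record and the diversity record respectively. The test accepts if

$$U_f(P)+V_g(P)-\hat U-\hat V<\Delta/2.$$

Changing one draw changes $\hat U$ by at most $1/n$. It affects a fraction $(m+1)/n$ of the subsamples of size $m+1$, each by at most $1/(m+1)$, so it also changes $\hat V$ by at most $1/n$. By McDiarmid's inequality, each error probability is at most $2\exp(-n\Delta^2/8)$.

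Let $y=(N\epsilon^4)^{1/3}\ge N^\zeta$. Then $\sqrt n\,\epsilon^2\ge4y$ and $12N/r\le3y/4$. Also $8H_r=O(\ln N)\le y/4$ for large $N$. So $\sqrt n\,\Delta\ge4$, and the error probabilities are at most $2e^{-2}<\frac13$.

### F.2 Lower Bound

Fix any $1\le n\le cN^{2/3}\epsilon^{-4/3}$, where $c\le1$ is chosen below. Then $n\le N^{1-\zeta}$. Let $B=\lfloor N/4\rfloor\ge N/8$ and $\gamma=4\epsilon\le1$.

The distribution $P$ has $n$ *heavy* pairs of texts, with probability $1/(4n)$ per text, and $B$ *light* pairs, with probability $1/(4B)$ per text. These fit among the $N$ texts for large $N$, and all other texts have probability zero. The model $Q$ changes each light pair to $\big(\frac{1+\gamma}{4B},\frac{1-\gamma}{4B}\big)$. Then $\mathrm{TV}(P,Q)=\epsilon$. It suffices to show that the laws of the two records, taken jointly, are at distance less than $\frac13$ under $P$ and $Q$.

**Extra information.** Reveal the vector $W$ of the numbers of draws falling in each pair. It has the same law under $P$ and $Q$, and it determines the quality record. Let $h_m$ and $l_m$ be the numbers of heavy and light pairs with exactly $m$ draws.

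For each $m\ge2$, put these $h_m+l_m$ pairs in a hidden, uniformly random order. Reveal the list that records, for each pair, the count of one of its two texts, chosen by a fair coin. The vector $W$ and these lists determine the diversity record.

Given $W$, the lists are independent. Under $P$, the entries of list $m$ are independent with law $\mu_m=\mathrm{Bin}(m,\frac12)$. Under $Q$, the entries in a uniformly random set $S$ of $l_m$ positions instead have law

$$\nu_m=\tfrac12\mathrm{Bin}\big(m,\tfrac{1+\gamma}2\big)+\tfrac12\mathrm{Bin}\big(m,\tfrac{1-\gamma}2\big).$$

The binomial theorem gives

$$\kappa_m:=\sum_j\frac{\nu_m(j)^2}{\mu_m(j)}-1=\frac{(1+\gamma^2)^m+(1-\gamma^2)^m}2-1\le2^m\gamma^4.$$

If $l_m=0$, list $m$ has the same conditional law under $P$ and $Q$. Otherwise, let $S'$ be an independent copy of $S$. Any fixed set of $j$ positions lies in $S'$ with probability at most $(l_m/(h_m+l_m))^j$. Expanding over subsets of $S$, the second moment of the likelihood ratio of list $m$ is

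$$\mathbb E(1+\kappa_m)^{|S\cap S'|}\le\Big(1+\frac{\kappa_ml_m}{h_m+l_m}\Big)^{l_m}\le\exp\Big(\frac{\kappa_ml_m^2}{h_m+l_m}\Big). \tag{7}$$

**Typical values of $W$.** Let $l=\sum_{m\ge2}l_m$. Then $\mathbb El\le B\binom n2(2B)^{-2}\le n^2/N$. If $n\le N^{1/3}$, then $l=0$ with probability $1-o(1)$, and we are done.

Suppose $n>N^{1/3}$. Put $M=\lceil2/\zeta\rceil$ and $c_1=2^{-M-1}/M!$, and consider three events.

1. $l\le10n^2/N$. By Markov's inequality, this fails with probability at most $0.1$.
2. No light pair has $M$ or more draws. This fails with probability at most $B(n/2B)^M\le N(4N^{-\zeta})^M=o(1)$.
3. $h_m\ge c_1n$ for all $2\le m\le M$. We have $\mathbb Eh_m/n\to e^{-1/2}2^{-m}/m!>c_1$, and changing one draw changes $h_m$ by at most 2. By McDiarmid's inequality, this event fails with probability $o(1)$.

When all three hold, multiplying (7) over $m$ bounds the conditional $\chi^2$ divergence by

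$$\ln(1+\chi^2)\le\frac{2^M\gamma^4l^2}{c_1n}\le\frac{25600\cdot2^M}{c_1}\cdot\frac{\epsilon^4n^3}{N^2}\le\frac{25600\cdot2^M}{c_1}\,c^3.$$

Choose $c$, depending only on $\beta$, so that $\chi^2\le0.04$. The conditional total variation distance is then at most $0.1$. Averaging over $W$, the laws of the records are at distance at most $0.2+o(1)<\frac13$. Hence no split test with $n$ samples exists for this $P$. ∎
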